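\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\compactpara}[1]{\medskip\noindent\textbf{#1}\quad}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fL}{\mathcal{L}}
\newcommand{\fG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\indot}[2]{\langle #1,#2\rangle}
\newcommand{\enrank}{\mathrm{EnRank}_{0.99}}
\newcommand{\effrank}{\mathrm{EffRank}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\mgap}{M_{\mathrm{gap}}}
\newcommand{\pre}{\mathrm{pre}}
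\newcommand{\rand}{\mathrm{rand}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\onevec}{\mathbf{1}}
\newcommand{\optread}{\mathrm{OR}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\eps}{\varepsilon}

\title{Falsifying Rank Diagnostics of Plasticity:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network trained on a long sequence of tasks may stop responding to further training, and the ranks of its representation and of its neural tangent kernel are often used to detect this.
\citet{wang2026} proved that these ranks can mislead: in both regression and classification, a checkpoint of nearly full rank can be frozen on a task that a random initialization almost solves in one gradient step.
Their proof controls a random Gram matrix in operator norm with the matrix Bernstein inequality.
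We give a shorter proof that needs no random matrix theory.
After one step, each prediction equals its target plus an explicit average of random signs, and Markov's inequality applied to an exponential moment settles both tasks at once.
The conclusions are the same, the constants are explicit, and the required width falls from quadratic to linear in the number of inputs, up to the same logarithmic factor.
For classification, the width also becomes polylogarithmic in the loss-reduction factor.
We finish with a direct derivation of their remaining theorem, on optimization readiness.
\end{abstract}

\section{Introduction}

In continual learning, a single network has to keep improving as new tasks arrive.
Networks trained by gradient methods often fail to do so, which is called loss of plasticity~\citep{dohare2024}.
Two popular warning signs are a low rank of the hidden representation~\citep{dohare2024} and a low rank of the empirical neural tangent kernel (eNTK)~\citep{lyle2024}.
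Neither looks at the labels of the next task.

The main theoretical result of \citet[Theorems 3.4 and 3.5]{wang2026} is a pair of counterexamples to these diagnostics, one for the squared loss and one for the logistic loss.
Each makes three claims about a two-layer ReLU network on $n$ inputs: (i) a certain checkpoint has nearly full rank; (ii) gradient descent never leaves it; and (iii) from a sufficiently wide random initialization, one step divides the loss by any prescribed factor $\mgap$ with high probability.
The first two claims are linear algebra.
The third is the substantial one, and its proof bounds the operator-norm deviation of an $n\times n$ random Gram matrix.

However, a gradient step applies this matrix to only one vector.
This suggests a question: can the $n$ resulting predictions be estimated directly?
They can, for two reasons.
On a sign $\eps=\pm1$, the activation is affine, $\relu(\eps)=(1+\eps)/2$.
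Moreover, in both tasks the initial residuals sum to zero, which removes the constant term from the gradient.

Our contributions are as follows.
\begin{enumerate}
    \item We prove both counterexamples in full, with one scalar estimate (Lemma~\ref{lem:signs}) in place of matrix concentration.
    The only probabilistic inequalities that we take as known are Markov's inequality and the union bound.
    \item The same proof weakens the width conditions, by a factor of order $n$ for regression and of order $n\mgap^2$ for classification.
    \item To cover every theorem of \citet{wang2026}, we also derive their optimization readiness bound (their Theorem 4.6) from the mean value theorem.
    Its original proof is already short, and the saving here is small.
\end{enumerate}

\section{Preliminaries and Problem Setup}

We adopt the definitions of \citet{wang2026} and drop the task from the notation.
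A task is a distribution of pairs $(x,y)$ with a nonnegative loss $\ell$.
A network $f_\theta$ has population loss $\fL(\theta)\doteq\E[\ell(f_\theta(x),y)]$.
Unmarked norms are Euclidean, logarithms are natural, and $\onevec$ is the all-one vector.

\compactpara{Trainability target.}
Stochastic gradient descent (SGD) with learning rate $\eta>0$ starts at $\theta_0=\theta$ and sets $\theta_{t+1}=\theta_t-\eta\hg(\theta_t)$, where $\hg$ averages the loss gradients of $m$ fresh i.i.d.\ examples.

\begin{definition}[$k$-step gain]
If $\fL(\theta)>0$, let
\[
    \fG^{(k)}(\theta)\doteq 1-\frac{\E[\fL(\theta_k)]}{\fL(\theta)},
\]
with the expectation taken over the mini-batches; otherwise let $\fG^{(k)}(\theta)\doteq0$.
The full-support gain $\fG^{(k)}_\full(\theta)$ is the same quantity with $\nabla\fL$ in place of $\hg$.
\end{definition}

\compactpara{Matrix-rank diagnostics.}
Let a matrix $Z\ne0$ have nonzero singular values $\sigma_1\ge\dots\ge\sigma_d$, and put $p_i\doteq\sigma_i/\sum_j\sigma_j$.
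Its effective rank and its 99\% energy rank are
\[
    \effrank(Z)\doteq\exp\Big(-\sum_{i=1}^d p_i\log p_i\Big),
    \qquad
    \enrank(Z)\doteq\min\Big\{k:\sum_{i=1}^k\sigma_i^2\ge0.99\sum_{i=1}^d\sigma_i^2\Big\}.
\]

\section{Elementary Falsifications of Structural Plasticity Metrics}

This section states two lemmas and then the two counterexamples that follow from them.

\compactpara{Shared Construction.}
Let $M\ge n\ge4$.
The network is $f_\theta(x)\doteq v^\top\relu(Wx)$, with $\theta=(v,W)\in\R^M\times\R^{M\times n}$.
The input is uniform on the standard basis $e_1,\dots,e_n$, and $e_i$ has label $y_i$, so that $\fL(\theta)=\frac1n\sum_i\ell(f_\theta(e_i),y_i)$.
The representation matrix $\Phi\in\R^{n\times M}$ and the eNTK $\hK\in\R^{n\times n}$ at $\theta$ are
\[
    \Phi_{ij}\doteq\relu(W_{ji}),
    \qquad
    \hK_{il}\doteq\indot{\nabla_\theta f_\theta(e_i)}{\nabla_\theta f_\theta(e_l)}.
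\]
The random initialization is $\theta_\rand\doteq(0,W_\rand)$, where $(W_\rand)_{ji}\doteq\sqrt{2/n}\,\eps_{ji}$ and the $\eps_{ji}$ are independent uniform signs.

The first lemma is the chain-rule computation that also begins the argument of \citet{wang2026}.
The second takes the place of their Gram matrix estimate.

\begin{lemma}[zero output layer]
\label{lem:step}
Let $\theta=(0,W)$, and define the residuals $r_i\doteq-\partial_z\ell(z,y_i)|_{z=0}$.
Then $\hK=\Phi\Phi^\top$, and the loss of example $i$ has gradient $(-r_i\Phi^\top e_i,\,0)$.
One full-support step leads to
\[
    \theta_1=\Big(\frac\eta n\Phi^\top r,\;W\Big),
    \qquad
    f_{\theta_1}(e_i)=\frac\eta n(\Phi\Phi^\top r)_i.
\]
\end{lemma}
See Appendix~\ref{proof:step} for the proof.

\begin{lemma}[random features reproduce a balanced vector]
\label{lem:signs}
Fix a nonzero $s\in\R^n$ with $\sum_is_i=0$, and let $u\doteq\frac{2n}{M}\Phi\Phi^\top s$, with $\Phi$ taken at $\theta_\rand$.
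Let $a>0$ and $\delta\in(0,1)$.
If
\[
    M\ge\frac{8\norm{s}^2}{a^2}\log\frac{2n}{\delta},
\]
then $\max_i|u_i-s_i|\le a$ with probability at least $1-\delta$.
\end{lemma}
See Appendix~\ref{proof:signs} for the proof.

\compactpara{Regression Counterexample.}
Here $s$ will be the label vector, and $u$ will be exactly the vector of predictions after one step.

\begin{theorem}
\label{thm:reg}
Let $y\doteq e_{n-1}-e_n$ and $\ell(z,y_i)\doteq\frac12(z-y_i)^2$.
There is a checkpoint $\theta_\pre$ satisfying (i) and (ii), while $\theta_\rand$ satisfies (iii).
\begin{enumerate}[label=(\roman*)]
    \item At $\theta_\pre$, we have $\effrank(\Phi)=n-2$ and
    \[
        \enrank(\Phi)=\enrank(\hK)=\lceil0.99(n-2)\rceil.
    \]
    \item We have $\fL(\theta_\pre)=1/n$, and $\fG^{(k)}_\full(\theta_\pre)=\fG^{(k)}(\theta_\pre)=0$ for all $k\ge1$, $\eta>0$, and $m\ge1$.
    \item Let $\delta\in(0,1)$, $\mgap>1$, and $\eta\doteq2n^2/M$.
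    If $M\ge8n\mgap\log(2n/\delta)$, then $\fG^{(1)}_\full(\theta_\rand)\ge1-1/\mgap$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}
We prove this in Appendix~\ref{proof:reg}.

\compactpara{Binary Classification Counterexample.}
Here $s$ will be the vector of class signs, and the logits after one step will be a multiple of $u$.

\begin{theorem}
\label{thm:cls}
Let $n$ be even, let $y_i\doteq1$ for $i\le n/2$ and $y_i\doteq0$ for $i>n/2$, and let $\ell(z,y_i)\doteq\log(1+e^z)-y_iz$.
There is a checkpoint $\theta_\pre$ satisfying (i) and (ii), while $\theta_\rand$ satisfies (iii).
\begin{enumerate}[label=(\roman*)]
    \item At $\theta_\pre$, we have $\effrank(\Phi)=n/2^{2/n}$ and
    \[
        \enrank(\Phi)=\lceil0.99(n+2)-3\rceil,
        \qquad
        \enrank(\hK)=\lceil0.99(n+14)-15\rceil.
    \]
    \item We have $\fL(\theta_\pre)=\log2$, and $\fG^{(k)}_\full(\theta_\pre)=0$ for all $k\ge1$ and $\eta>0$.
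    \item Let $\delta\in(0,1)$, $\mgap>1$, $\gamma\doteq\log(2\mgap/\log2)$, and $\eta\doteq4\gamma n^2/M$.
    If $M\ge17n\gamma^2\log(2n/\delta)$, then $\fG^{(1)}_\full(\theta_\rand)\ge1-1/\mgap$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}
We prove this in Appendix~\ref{proof:cls}.

\compactpara{Comparison with the Original Proof.}
Theorems~\ref{thm:reg} and~\ref{thm:cls} differ from Theorems 3.4 and 3.5 of \citet{wang2026} only in the widths listed in Table~\ref{tab:width}.
Their width conditions with $C=17$ imply ours, so their theorems follow as stated.

\begin{table}[ht]
\centering
\small
\caption{Sufficient widths in part (iii). Here $C$ is an unspecified universal constant.}
\label{tab:width}
\begin{tabular}{lcc}
\toprule
 & \citet{wang2026} & This paper\\
\midrule
Regression & $Cn^2\mgap\log(2n/\delta)$ & $8n\mgap\log(2n/\delta)$\\
Classification & $Cn^2\gamma^2\mgap^2\log(2n/\delta)$ & $17n\gamma^2\log(2n/\delta)$\\
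\bottomrule
\end{tabular}
\end{table}

The original proof computes the mean Gram matrix, bounds the norms and the matrix variance of its summands, and invokes the matrix Bernstein inequality~\citep{tropp2012}.
For classification, it then passes from the operator norm to an $\ell_2$ error, from there to an $\ell_1$ error, and from there to the loss by a Lipschitz estimate.
None of these steps appears below.
Lemma~\ref{lem:signs} is proved from scratch in a few lines, and since it controls each prediction, we simply substitute it into the loss of each example.

\section{Optimization Readiness}

We turn to the positive result of \citet{wang2026}, which concerns an arbitrary network and task.
Fix $\theta$, and write $g\doteq\nabla\fL(\theta)$ and $\hg\doteq\hg(\theta)$.

\begin{assumption}[unbiasedness]
\label{ass:unbiased}
The mini-batch gradient satisfies $\E[\hg]=g$.
\end{assumption}

\begin{assumption}[smoothness]
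\label{ass:smooth}
The gradient $\nabla\fL$ exists everywhere and is $\beta$-Lipschitz, where $\beta>0$.
\end{assumption}

\begin{definition}[optimization readiness]
The gradient strength and gradient reliability are
\[
    S\doteq\frac{\norm{g}^2}{\fL(\theta)},
    \qquad
    R\doteq\frac{\norm{g}^2}{\norm{g}^2+\E\norm{\hg-g}^2}.
\]
Let $\optread(\theta)\doteq SR$ if $\fL(\theta)$ and $\E\norm{\hg}^2$ are both positive, and $\optread(\theta)\doteq0$ otherwise.
\end{definition}

\begin{theorem}
\label{thm:or}
Under Assumptions~\ref{ass:unbiased} and~\ref{ass:smooth}, let $0<\eta<R/\beta$ and $\alpha\doteq\eta\beta/R$.
Then
\[
    \fG^{(1)}(\theta)\ge\frac{\alpha(1-\alpha)}{\beta}\,\optread(\theta).
\]
\end{theorem}
The original proof cites the descent lemma and then gives up a factor of two in its quadratic term.
In Appendix~\ref{proof:or}, the mean value theorem produces the stated constant directly.

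\section{Related Work}

\compactpara{Limitations of Plasticity Diagnostics.}
\citet{lyle2023} and \citet{lewandowski2024} found experimentally that feature rank and similar statistics do not track plasticity consistently.
\citet{joudaki2026} describe plasticity loss as the trapping of gradient dynamics in invariant manifolds.
The work closest to ours is \citet{wang2026}, which contains the only earlier proofs of these theorems that we know.
The tasks, the initialization, the learning rates, and the two frozen checkpoints are theirs; we only rescale the checkpoints and set their negative weights to zero.
Our verification of parts (i) and (ii) is a condensed form of theirs.
What we add is the argument for part (iii) and the smaller widths that it gives.

\compactpara{Concentration at Random Initialization.}
Analyses of wide networks commonly control an entire Gram matrix, either entry by entry~\citep{du2019} or by matrix concentration~\citep{song2019}.
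In contrast, \citet[Lemma 2.3]{ji2020} bound the margin of a reference predictor on each example by Hoeffding's inequality and a union bound.
They also use the exponential tail of the logistic loss, and obtain widths polylogarithmic in the inverse target error.
We apply the same per-example strategy to the first iterate of gradient descent.
The exponential-moment method in Lemma~\ref{lem:signs} is the classical one of \citet{chernoff1952} and \citet{hoeffding1963}.

\compactpara{One-Step Descent Bounds.}
Bounding the expected progress of an SGD step by the first two moments of the stochastic gradient is standard; see \citet{balles2017} and \citet[Section 4]{bottou2018}.
Our proof of Theorem~\ref{thm:or} is a variant of that argument and involves no new technique.

\section{Discussion and Conclusion}

The counterexamples of \citet{wang2026} depend only on what $\Phi\Phi^\top$ does to the residual vector.
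At the frozen checkpoint it sends that vector to zero, and at a random initialization it approximately rescales it.
Following this one vector, coordinate by coordinate, removes the need for matrix concentration and lowers the required width.

Our argument has two limitations.
First, Lemma~\ref{lem:signs} concerns a vector fixed before the weights are drawn.
This is all that the theorems require, but an operator-norm bound would also handle labels chosen after seeing the initialization.
Second, the calculation uses the sign-valued weights and the basis inputs of the construction, and we make no claim about other weights or inputs.

\appendix

\section{Math Background}

For a uniform sign $\eps$ and a real number $x$, the inequality $(2k)!\ge2^kk!$ gives
\begin{equation}
\label{eq:cosh}
    \E[e^{x\eps}]=\sum_{k\ge0}\frac{x^{2k}}{(2k)!}\le e^{x^2/2}.
\end{equation}

\section{Proof of Theoretical Results}

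\subsection{Proof of Lemma~\ref{lem:step}}
\label{proof:step}
\begin{proof}
Since $\relu$ is Lipschitz, $f_{(v,W+\Delta)}(e_i)=(\Phi v)_i+O(\norm{v}\norm{\Delta})$.
So $f_\theta(e_i)$ is differentiable at $\theta=(0,W)$, even if $W$ has zero entries, with value $0$ and gradient $(\Phi^\top e_i,0)$.
Taking inner products gives $\hK$, and the chain rule gives the gradient of each example's loss.
Averaging these gradients gives $\theta_1$.
As $W$ is unchanged, the new predictions are $\Phi\cdot\frac\eta n\Phi^\top r$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:signs}}
\label{proof:signs}
\begin{proof}
Fix $i$.
Using $\Phi_{ij}=(1+\eps_{ji})/\sqrt{2n}$ and $\sum_ls_l=0$, and then $\eps_{ji}^2=1$, we get
\[
    u_i=\frac1M\sum_{j=1}^M(1+\eps_{ji})\sum_{l=1}^n\eps_{jl}s_l
    =s_i+\frac1M\sum_{j=1}^MD_j,
    \qquad
    D_j\doteq\eps_{ji}s_i+(1+\eps_{ji})\sum_{l\ne i}\eps_{jl}s_l.
\]
Condition on $\eps_{ji}$ and apply~\eqref{eq:cosh} to each other sign, noting that $|1+\eps_{ji}|\le2$.
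Then apply~\eqref{eq:cosh} to $\eps_{ji}$.
For every real $t$, this gives
\[
    \E[e^{tD_j}]\le\E[e^{t\eps_{ji}s_i}]\prod_{l\ne i}e^{2t^2s_l^2}\le e^{2t^2\norm{s}^2}.
\]
The $D_j$ are independent.
With $t\doteq a/(4\norm{s}^2)$ and either choice of sign, Markov's inequality for $\exp(\pm t\sum_jD_j)$ therefore yields
\[
    \Pr\big(\pm(u_i-s_i)>a\big)\le e^{M(2t^2\norm{s}^2-ta)}=e^{-Ma^2/(8\norm{s}^2)}\le\frac{\delta}{2n}.
\]
Sum over the two signs and the $n$ values of $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}
\label{proof:reg}
\begin{proof}
Whenever $v=0$, the loss is $1/n$ and the residual is $r=y$.
Let $B\doteq\mathrm{diag}(1,\dots,1,0,0)\in\R^{n\times n}$ and $\theta_\pre\doteq(0,[B\;\;0]^\top)$.
At this checkpoint, $\Phi=[B\;\;0]$, and $\hK=B$ by Lemma~\ref{lem:step}.

(i) Both matrices have exactly $n-2$ nonzero singular values, all equal to $1$, which gives the three ranks.

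(ii) We have $r_i=0$ for $i\le n-2$ and $\Phi^\top e_i=0$ for $i>n-2$.
By Lemma~\ref{lem:step}, every example has zero gradient, so neither gradient descent nor SGD ever moves.

(iii) Apply Lemma~\ref{lem:signs} with $s\doteq y$ and $a^2\doteq2/(n\mgap)$, so that $8\norm{s}^2/a^2=8n\mgap$.
By Lemma~\ref{lem:step}, one step from $\theta_\rand$ gives $f_{\theta_1}(e_i)=u_i$.
Thus, with probability at least $1-\delta$, every example has loss
\[
    \frac12(u_i-y_i)^2\le\frac{a^2}{2}=\frac{1}{n\mgap}=\frac{\fL(\theta_\rand)}{\mgap}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cls}}
\label{proof:cls}
\begin{proof}
Put $s\doteq2y-\onevec\in\{-1,1\}^n$, so that $s\perp\onevec$ and $\ell(z,y_i)=\log(1+e^{-s_iz})\le e^{-s_iz}$.
Whenever $v=0$, the loss is $\log2$ and the residual is $r=s/2$.
Let
\[
    B\doteq I_n+\frac1n(\onevec\onevec^\top-ss^\top),
    \qquad
    \theta_\pre\doteq(0,[B\;\;0]^\top).
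\]
The matrix $B$ is symmetric with nonnegative entries, so at this checkpoint $\Phi=[B\;\;0]$ and $\hK=B^2$.
It doubles $\onevec$, sends $s$ to zero, and fixes every vector orthogonal to both.

(i) The $n-1$ nonzero singular values are therefore $2,1,\dots,1$ for $\Phi$ and $4,1,\dots,1$ for $\hK$.
For $1\le k\le n-1$, the largest $k$ of them carry the energy fractions $\frac{k+3}{n+2}$ and $\frac{k+15}{n+14}$, respectively.
These first reach $0.99$ at the stated values of $k$.
The singular values of $\Phi$ sum to $n$, so $\log\effrank(\Phi)=\log n-\frac2n\log2$.

(ii) Since $Bs=0$, we have $\Phi^\top r=0$.
By Lemma~\ref{lem:step}, $\theta_\pre$ is a fixed point of gradient descent.

(iii) Apply Lemma~\ref{lem:signs} to $s$ with $a\doteq(\log2)/\gamma$, so that $8\norm{s}^2/a^2=8n\gamma^2/(\log2)^2\le17n\gamma^2$.
By Lemma~\ref{lem:step}, one step from $\theta_\rand$ gives $f_{\theta_1}(e_i)=\gamma u_i$.
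Thus, with probability at least $1-\delta$, every example has $s_iu_i\ge1-a$, and hence loss at most
\[
    e^{-\gamma(1-a)}=2e^{-\gamma}=\frac{\log2}{\mgap}=\frac{\fL(\theta_\rand)}{\mgap}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:or}}
\label{proof:or}
\begin{proof}
The condition on $\eta$ forces $R>0$.
Hence $g\ne0$, and $\E\norm{\hg}^2=\norm{g}^2/R$ by Assumption~\ref{ass:unbiased}.
Also $\fL(\theta)>0$, since otherwise $\theta$ would minimize $\fL$ and $g$ would vanish.
For each mini-batch, the mean value theorem gives a point $\xi$ on the segment from $\theta$ to $\theta_1=\theta-\eta\hg$ with
\[
    \fL(\theta)-\fL(\theta_1)=\eta\indot{\nabla\fL(\xi)}{\hg}\ge\eta\indot{g}{\hg}-\beta\eta^2\norm{\hg}^2,
\]
where we used $\norm{\nabla\fL(\xi)-g}\le\beta\eta\norm{\hg}$.
The right-hand side has expectation $\eta(1-\alpha)\norm{g}^2$.
Divide by $\fL(\theta)$ and substitute $\eta=\alpha R/\beta$.
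\end{proof}

\end{document}
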